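# A SHORT CONVERGENCE PROOF AND A COUNTEREXAMPLE FOR A DOUBLE INERTIAL TSENG SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Guan, Tang and Xie state that their double inertial Tseng algorithm converges weakly to a common solution of a monotone inclusion and a Lipschitz pseudomonotone variational inequality, whenever one exists. We show that this statement is false in infinite dimensions, and we give a short proof of its corrected form. Under their hypotheses, the conclusion holds if and only if a closedness condition holds along the projected iterates. This condition is automatic when the space is finite-dimensional, and when the operator of the variational inequality is monotone or sequentially weakly continuous.*

**Keywords:** Tseng splitting, monotone inclusion, pseudomonotone variational inequality, weak convergence, counterexample

**MSC2020:** 47H05, 47J20, 47J25, 65K15.

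## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. A mapping $F:H\to H$ is

(a) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;

(b) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;

(c) *sequentially weakly continuous* if $x_k\rightharpoonup x$ implies $Fx_k\rightharpoonup Fx$.

Given also $A:H\to H$ and $B:H\to2^H$, we write
$$VI(C,F)=\{q\in C:\langle Fq,x-q\rangle\ge0\ \ \forall x\in C\},\qquad \Omega=(A+B)^{-1}(0)$$
for the solution sets of the variational inequality and of the inclusion. We seek a point of $S:=\Omega\cap VI(C,F)$.

In 2000, Tseng [1] treated the inclusion, for monotone Lipschitz $A$ and maximally monotone $B$, by the iteration
$$y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).$$

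In 2018, Vuong [2] proved weak convergence of the extragradient method for solvable variational inequalities in which $F$ is pseudomonotone, Lipschitz and sequentially weakly continuous. Boţ, Csetnek and Vuong [3] did the same for Tseng's method, also with adaptive step sizes. For the inclusion, Inkrong and Cholamjiak [4] combined Tseng's method with two inertial terms.

Recently, Guan, Tang and Xie [5] averaged two double inertial Tseng steps, one for each problem (Algorithm 1 below). Their Theorem 3.1 asserts weak convergence to a point of $S$ with no weak continuity assumption on $F$. However, the end of their proof takes the sum of $F$ and the normal cone of $C$ to be maximally monotone, and discards a term $\langle Fx-Fz,x-z\rangle$ as nonnegative. Both steps need $F$ to be monotone on $C$.

This gap cannot be filled: **as stated, Theorem 3.1 of [5] is false**, as Theorem 3.2 below shows. We therefore prove a corrected statement. It keeps the hypotheses of [5] and adds one condition, which is necessary as well as sufficient, so it covers every instance in which the conclusion of [5] is true. The proof comes down to one inequality and invokes none of the lemmas of [5].

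## 2. Preliminaries

We use the contraction principle, the weak sequential compactness of closed balls, and two textbook facts [6]. First, $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $x\in H$ and $y\in C$. Second, if $B$ is maximally monotone and $\gamma>0$, then $(I+\gamma B)^{-1}$ is single-valued, everywhere defined and nonexpansive.

Expanding $\|v-p\|^2$ and $\|w-p\|^2$ around $y$ gives
$$\|v-p\|^2=\|w-p\|^2-\|w-y\|^2+\|v-y\|^2-2\langle w-v,y-p\rangle. \tag{1}$$
We also need Minty's observation that, for continuous $F$ and $q\in C$,
$$\langle Fx,x-q\rangle\ge0\ \ \forall x\in C\quad\Longrightarrow\quad q\in VI(C,F). \tag{2}$$
To see this, replace $x$ by $q+t(x-q)$, divide by $t$ and let $t\downarrow0$.

Part (a) of the next lemma is classical. Part (b) shortens the perturbation argument of [2, 3].

**Lemma 2.1.** *Let $x_k\rightharpoonup q$ and $d_k\to0$.*

*(a) Let $A$ be monotone and Lipschitz, and let $B$ be maximally monotone. If $d_k\in(A+B)x_k$ for all $k$, then $q\in\Omega$.*

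*(b) Let $F$ be continuous and pseudomonotone on $H$. If $x_k\in C$, $\inf_k\|Fx_k\|>0$, and $\langle Fx_k-d_k,x-x_k\rangle\ge0$ for all $x\in C$ and all $k$, then $q\in VI(C,F)$.*

*Proof.* (a) For small $\gamma>0$, the map $s\mapsto(I+\gamma B)^{-1}(q-\gamma As)$ is a contraction. Its fixed point $s$ satisfies $(q-s)/\gamma\in(A+B)s$. By monotonicity, $\langle \gamma d_k-(q-s),x_k-s\rangle\ge0$. In the limit, $-\|q-s\|^2\ge0$. Hence $s=q$ and $0\in(A+B)q$.

(b) Since $C$ is weakly closed, $q\in C$. Fix $x\in C$ and put
$$x_k'=x-\frac{\langle d_k,x-x_k\rangle}{\|Fx_k\|^2}\,Fx_k .$$
Then $x_k'\to x$ and $\langle Fx_k,x_k'-x_k\rangle=\langle Fx_k-d_k,x-x_k\rangle\ge0$. Pseudomonotonicity gives $\langle Fx_k',x_k'-x_k\rangle\ge0$. In the limit, $\langle Fx,x-q\rangle\ge0$, and (2) applies. ∎

## 3. Main results

The hypotheses of [5] are the following.

**(C1)** $A$ is monotone and $L_1$-Lipschitz, and $B$ is maximally monotone.

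**(C2)** $F$ is pseudomonotone and $L_2$-Lipschitz on $H$.

**(C3)** $S\neq\emptyset$.

**Algorithm 1** ([5]). Take $\mu,\rho\in(0,1)$, $\lambda_1,\xi_1>0$ and $u_{-1},u_0,u_1\in H$. For $n\ge1$, set
$$\begin{aligned}
w_n&=u_n+\alpha_n(u_n-u_{n-1})+\beta_n(u_{n-1}-u_{n-2}),\\
y_n&=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n), & \hat y_n&=y_n-\lambda_n(Ay_n-Aw_n),\\
z_n&=P_C(w_n-\xi_nFw_n), & \hat z_n&=z_n-\xi_n(Fz_n-Fw_n),\\
u_{n+1}&=\theta_n\hat y_n+(1-\theta_n)\hat z_n,
\end{aligned}$$
and update the step sizes by
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\tau_n\Big\},\qquad
\xi_{n+1}=\min\Big\{\frac{\rho\|\bar u_n-z_n\|}{\|F\bar u_n-Fz_n\|},\ \xi_n\Big\}.$$
A quotient with zero denominator is read as $+\infty$. The parameters satisfy:

(i) $\alpha_n,\beta_n>0$, $\tau_n\ge0$ and $\sum_n(\alpha_n+\beta_n+\tau_n)<\infty$;

(ii) $0<\theta<\theta_n<1/(1+\sigma)$ for some constants $\theta,\sigma>0$.

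The algorithm printed in [5] has $\bar u_n=u_n$, whereas the analysis there uses $\bar u_n=w_n$. Everything below holds for either choice.

Put
$$e_n=\|w_n-u_n\|,\qquad r_n=\|w_n-y_n\|^2+\|w_n-z_n\|^2 .$$

**Lemma 3.1.** *Under (C1)–(C3), (i) and (ii), the step sizes $\lambda_n$ and $\xi_n$ have positive limits. Moreover, there are $\delta,K>0$ such that, for all large $n$ and all $p\in S$,*
$$\|u_{n+1}-p\|^2+\delta r_n\le\big(\|u_n-p\|+Ke_n\big)^2. \tag{3}$$

*Proof.* By induction, $\lambda_n\ge\min\{\lambda_1,\mu/L_1\}$ and $\xi_n\ge\min\{\xi_1,\rho/L_2\}$. The sequences $\lambda_n+\sum_{k\ge n}\tau_k$ and $\xi_n$ are nonincreasing. Hence both step sizes have positive limits.

Fix $\kappa\in(\max\{\mu,\rho\},1)$. Since $\lambda_n/\lambda_{n+1}\to1$ and $\xi_n/\xi_{n+1}\to1$, the update rules give, for large $n$,
$$\begin{aligned}
\|\hat y_n-y_n\|&\le\kappa\|w_n-y_n\|,\\
\|\hat z_n-z_n\|&\le\kappa\|\bar u_n-z_n\|+\xi_1L_2e_n\le\kappa\|w_n-z_n\|+(1+\xi_1L_2)e_n .
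\end{aligned} \tag{4}$$

Let $d_n=(w_n-\hat y_n)/\lambda_n$ and $d_n'=(w_n-\hat z_n)/\xi_n$. The definitions of $y_n$ and $z_n$ say that
$$d_n\in(A+B)y_n,\qquad \langle Fz_n-d_n',x-z_n\rangle\ge0\quad\forall x\in C. \tag{5}$$
For $p\in S$, monotonicity of $A+B$ and pseudomonotonicity of $F$ therefore give
$$\langle d_n,y_n-p\rangle\ge0,\qquad \langle d_n',z_n-p\rangle\ge\langle Fz_n,z_n-p\rangle\ge0 .$$
So the last term of (1) can be dropped when $(w,y,v)$ is $(w_n,y_n,\hat y_n)$ or $(w_n,z_n,\hat z_n)$. Insert (4) and use $(\kappa a+b)^2\le\kappa a^2+b^2/(1-\kappa)$. With $c=(1+\xi_1L_2)/\sqrt{1-\kappa}$, we get
$$\begin{aligned}
\|\hat y_n-p\|^2+(1-\kappa)\|w_n-y_n\|^2&\le\|w_n-p\|^2,\\
\|\hat z_n-p\|^2+(1-\kappa)\|w_n-z_n\|^2&\le\|w_n-p\|^2+c^2e_n^2 .
\end{aligned}$$
Both right-hand sides are at most $(\|u_n-p\|+Ke_n)^2$, where $K=1+c$. Convexity of $\|\cdot\|^2$ now yields (3) with $\delta=(1-\kappa)\min\{\theta,\sigma/(1+\sigma)\}$. ∎

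**Theorem 3.1.** *Let (C1)–(C3), (i) and (ii) hold. The sequence $\{u_n\}$ of Algorithm 1 converges weakly to a point of $S$ if and only if the following condition holds:*

**(D)** *whenever $z_{n_k}\rightharpoonup q$ and $Fz_{n_k}\to0$ along a subsequence, $q\in VI(C,F)$.*

*Proof.* Fix $p\in S$ and let $m_n=\max_{-1\le k\le n}\|u_k-p\|$. Then $e_n\le2(\alpha_n+\beta_n)m_n$, so (3) gives
$$m_{n+1}\le\big(1+2K(\alpha_n+\beta_n)\big)m_n$$
for large $n$. By (i), $\{m_n\}$ is bounded, and hence $\sum e_n<\infty$.

By (3), the sequence $\|u_n-p\|+K\sum_{k\ge n}e_k$ is eventually nonincreasing. Thus $\|u_n-p\|$ converges for each $p\in S$, and (3) forces $r_n\to0$. Together with (4), this shows that
$$u_n-y_n\to0,\qquad u_n-z_n\to0,\qquad d_n\to0,\qquad d_n'\to0. \tag{6}$$

Assume (D), and let $u_{n_k}\rightharpoonup q$. By (5), (6) and Lemma 2.1(a), $q\in\Omega$. Along a further subsequence, either $\inf_k\|Fz_{n_k}\|>0$ or $Fz_{n_k}\to0$. Lemma 2.1(b) in the first case, and (D) in the second, give $q\in VI(C,F)$. So every weak cluster point of $\{u_n\}$ lies in $S$.

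If $q$ and $q'$ are two such points, then
$$2\langle u_n,q-q'\rangle=\|u_n-q'\|^2-\|u_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Hence $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{u_n\}$ therefore converges weakly to a point of $S$.

Conversely, if $u_n\rightharpoonup q\in S$, then $z_n\rightharpoonup q$ by (6), and (D) holds. ∎

**Corollary 3.1.** *Let (C1)–(C3), (i) and (ii) hold. Then $\{u_n\}$ converges weakly to a point of $S$ in each of these cases:*

*(a) $F$ is monotone on $C$;*

*(b) $x_k\in C$, $x_k\rightharpoonup q$ and $Fx_k\to0$ imply $Fq=0$.*

*Case (b) applies whenever $F$ is sequentially weakly continuous, and in particular whenever $\dim H<\infty$.*

*Proof.* Let $z_{n_k}\rightharpoonup q$ and $Fz_{n_k}\to0$. Then $q\in C$. In case (a), each $x\in C$ satisfies $\langle Fx,x-z_{n_k}\rangle\ge\langle Fz_{n_k},x-z_{n_k}\rangle\to0$, so (2) applies. In case (b), $Fq=0$. Either way (D) holds. ∎

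The next result, which is not used above, shows that (D) does not follow from the other hypotheses.

**Theorem 3.2.** *There is an instance of Algorithm 1 in a separable infinite-dimensional Hilbert space that satisfies (C1)–(C3), (i) and (ii), with $A=B=0$, $C=H$ and $S=\{0\}$, for which $\{u_n\}$ does not converge weakly.*

*Proof.* We first build a sequence that stays close to an orbit of a group of isometries. We then define an operator $F$ that generates it.

**Step 1: the space.** Regard $X=\mathbb C\times L^2([0,1];\mathbb C)$ as a real Hilbert space. With $r$ the variable in $[0,1]$, define
$$J(\zeta,f)=(i\zeta,\ irf),\qquad U(s)(\zeta,f)=(e^{-is}\zeta,\ e^{-isr}f).$$
The operator $J$ is injective and skew, and $\|J\|\le1$. The maps $U(s)$ form a group of isometries with $\|U(s)-I+sJ\|\le s^2/2$.

Let $H=X\times\mathbb R$. For $v=(x,t)\in H$, put
$$Mv=(Jx,t),\qquad Gv=t\,Mv .$$
Then $M$ is linear, injective and monotone, and $\|M\|\le1$. The map $G$ is $\frac12$-Lipschitz on the ball $Q=\{v:\|v\|\le\frac14\}$.

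**Step 2: the sequence.** Let $x_1=(\frac18,\frac18)\in X$, $t_1=\frac1{100}$, $\alpha_1=\beta_1=\frac12$, and $u_{-1}=u_0=u_1=w_1=(x_1,t_1)$.

Given $w_n=(x_n,t_n)$ with $0<t_n\le\frac1{100}$, put $b_n=t_n(1-t_n)/2\in[t_n/3,\,t_n/2]$ and
$$\begin{aligned}
z_n&=w_n-Gw_n=(x_n-t_nJx_n,\ 2b_n),\\
u_{n+1}&=w_n-\tfrac12Gz_n=(x_n-b_nJx_n+b_nt_nJ^2x_n,\ t_n-2b_n^2).
\end{aligned} \tag{7}$$
Define $w_{n+1}=(x_{n+1},t_{n+1})$ by the inertial formula of Algorithm 1, with $\alpha_{n+1}=\beta_{n+1}\in(0,2^{-n-1}]$ so small that $\|w_{n+1}-u_{n+1}\|\le b_n^2$. Then
$$0<t_n-t_n^2\le t_n-3b_n^2\le t_{n+1}\le t_n-b_n^2,$$
so the construction continues.

The upper bound gives $\sum b_n^2\le\frac1{100}$, so $b_n\to0$ and $t_n\to0$. The lower bound gives $1/t_{n+1}\le1/t_n+2$, so $\sum t_n=\infty$. Hence $s_n:=\sum_{k<n}b_k\to\infty$.

We claim that
$$\|x_n-U(s_n)x_1\|\le2\sum_{k<n}b_k^2\le\tfrac1{50}. \tag{8}$$
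This is clear for $n=1$. If it holds for $n$, then $\|x_n\|\le\frac{\sqrt2}8+\frac1{50}<\frac15$, and (7) gives
$$\|x_{n+1}-U(b_n)x_n\|\le\big(\tfrac12b_n^2+b_nt_n\big)\|x_n\|+b_n^2\le2b_n^2 .$$
Since $U(b_n)$ is an isometry, (8) follows for $n+1$.

**Step 3: no weak limit and no norm cluster point.** Write $x_n=(\zeta_n,f_n)$. By (8), $|\operatorname{Re}\zeta_n-\frac18\cos s_n|\le\frac1{50}$. Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, both $1$ and $-1$ are cluster points of $\cos s_n$. So $\operatorname{Re}\zeta_n$ does not converge. As $u_n-w_n\to0$, the sequence $\{u_n\}$ has no weak limit.

Suppose that $f_{n_k}\to f$ in norm. By (8), $\|f\|\ge\frac18-\frac1{50}$. By the Riemann–Lebesgue lemma, $f_{n_k}-\frac18e^{-is_{n_k}r}\rightharpoonup f$, so (8) also gives $\|f\|\le\frac1{50}$. This is a contradiction. Thus $\{w_n\}$ has no norm convergent subsequence.

Let $E=\{u_n,w_n,z_n:n\ge1\}$. We have $\|w_n\|\le\frac15+\frac1{100}$, $\|z_n-w_n\|\le t_n$ and $\|u_{n+1}-w_{n+1}\|\le b_n^2$. Hence $E\subseteq Q$, and $E$ has no accumulation point in norm. In particular, $E$ is closed.

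**Step 4: the operator.** For $v=(x,t)\in H$, define
$$g(v)=\min\{1,\ |t|+\operatorname{dist}(v,E)\},\qquad Fv=g(v)\,MP_Qv .$$
As a product of bounded Lipschitz maps, $F$ is Lipschitz on $H$. The set $E$ is closed and all its points have positive last coordinate. Therefore $g>0$ on $H$, and $F=G$ on $E$.

Since $P_Qv=v/\max\{1,4\|v\|\}$, each $Fv$ is a positive multiple of $Mv$. So $F$ vanishes only at $0$. It is pseudomonotone, because
$$\langle Fv,v'-v\rangle\ge0\ \Longrightarrow\ \langle Mv',v'-v\rangle\ge\langle Mv,v'-v\rangle\ge0\ \Longrightarrow\ \langle Fv',v'-v\rangle\ge0 .$$

Take $A=B=0$, $C=H$, $\lambda_1=\xi_1=1$, $\mu=\rho=\theta_n=\frac12$ and $\tau_n=2^{-n}$. Then $S=\{0\}$, and (C1)–(C3), (i) and (ii) hold, with $\theta=\frac14$ and $\sigma=\frac12$. Algorithm 1 reduces to
$$z_n=w_n-\xi_nFw_n,\qquad u_{n+1}=w_n-\tfrac12\xi_nFz_n .$$
On $E$, the map $F=G$ is $\frac12$-Lipschitz. By induction, $\xi_n=1$ for all $n$, under either choice of $\bar u_n$, and the algorithm produces exactly the sequence (7). By Step 3, this sequence does not converge weakly. ∎

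**Remark 3.1.** The proof of Theorem 3.1 simplifies the earlier arguments in three respects.

(i) The identity (1) handles both Tseng steps. It replaces the two separate computations in [5, Lemma 3.2] and the similar one in [3, Proposition 3.1].

(ii) Inertia enters only through the number $e_n$. Boundedness, convergence of $\|u_n-p\|$ and $r_n\to0$ all follow from (3). This removes the three quoted lemmas on real sequences [5, Lemmas 2.5, 2.6, 2.8] and the expansions [5, (19)–(20)].

(iii) No theorem on the maximality of a sum is quoted. The explicit point $x_k'$ in Lemma 2.1(b) replaces the auxiliary tolerances and the inductively chosen subsequence in the proof of [3, Theorem 2.1].

**Remark 3.2.** Several ideas above are borrowed. The basic distance estimate is Tseng's [1], and the uniqueness argument for the cluster point is Opial's [7]. Absorbing summable errors is the quasi-Fejér technique [8], and the bound on $m_n$ is a form of the product bound in [4]. Separating the case $Fz_{n_k}\to0$ is familiar from quasimonotone problems [9]. Positive multiples of monotone linear maps appear as pseudomonotone examples in [3, Example 2.1]. Moving iterates in small steps along a path with no norm cluster point is in the spirit of [10, 11].

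## 4. Conclusions

The hypotheses of [5] do not by themselves make the double inertial Tseng algorithm converge weakly, even for an unconstrained problem with a unique solution. Under those hypotheses, weak convergence to a common solution is equivalent to (D), and the proof rests on the single estimate (3). In particular, the conclusion of [5] is valid in finite dimensions, and in every real Hilbert space when $F$ is also monotone or sequentially weakly continuous.
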